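\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\OP}{O_{\PR}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cond}{\xrightarrow{\mathcal D}}
\newcommand{\conp}{\xrightarrow{\PR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
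\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Testing Approximate Groupwise Sphericity:\\ A Short Proof of Level and Consistency}
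\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tieplova, D\"ornemann and Kutta (2026) test whether a large covariance matrix lies within a prescribed spectral distance of a groupwise spherical one. Their main theorem gives the limiting rejection probability of the test. Its proof draws on the fluctuation theory of outlying sample eigenvalues and on that of linear spectral statistics. We prove the same theorem, under the same assumptions, without either theory. A determinant identity reduces the estimation error to a quadratic form minus its own trace, and removing a single observation shows that this difference is asymptotically normal. One argument covers both ends of the spectrum. From random matrix theory we use only the classical first-order results on the location of the eigenvalues.
\end{abstract}

\section{Introduction}

Inference for large panels is much easier when the units are uncorrelated and share a common variance within known groups. Such a model is at best an approximation, so one would like to know whether its error exceeds a given tolerance.

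To make this precise, let $\by_1,\ldots,\by_n\in\R^p$ be i.i.d.\ with mean $\mu$ and covariance matrix $\bSig$, and split the coordinates into consecutive groups of sizes $\ell_1,\ldots,\ell_L$. With $\sigma_i^2>0$ the average diagonal entry of $\bSig$ in group $i$, put
\[
 \bD=\diag(\sigma_1^2\bI_{\ell_1},\ldots,\sigma_L^2\bI_{\ell_L}),\qquad
 \cS(\bSig)=\|\bD^{-1/2}\bSig\bD^{-1/2}-\bI_p\|,
\]
where $\|\cdot\|$ is the spectral norm. For $p$ proportional to $n$, \citet{TDK} construct a test of
\[
 H_0:\cS(\bSig)\le\Delta\qquad\text{against}\qquad H_1:\cS(\bSig)>\Delta
\]
from bias-corrected extreme sample eigenvalues. Their main theorem says that the test is consistent and attains its nominal level on the boundary of $H_0$.

The substance of that theorem is a central limit theorem (CLT) for the corrected eigenvalues. The original proof compares two random quantities with deterministic approximations. For the sample eigenvalue it invokes the outlier CLT of \citet{ZZPZ}, its version for centered data, and an adaptation of its proof to lower outliers. For the bias correction it invokes the tightness and bias theorems of \citet{NY} for linear spectral statistics.

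We give a direct proof that needs none of these results. It rests on three observations. First, deterministic approximations at the scale $n^{-1/2}$ are unnecessary. The reciprocal of the population eigenvalue is, up to $\OP(n^{-1})$, a quadratic form in a resolvent, and the reciprocal of its estimator is the normalized trace of the same resolvent at the same point. Second, the vector in this form, although not independent of the resolvent, comes from the kernel of the population matrix that defines the resolvent. This gives an exact cancellation when one observation is removed; see \eqref{e:key}. Third, centering at the sample mean amounts to one more kernel vector, so the same estimate handles it. All moment bounds are taken at non-real spectral parameters, where resolvents are bounded deterministically. As a result, we need no martingale CLT and no tail estimates for extreme eigenvalues.

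Section~\ref{sec:main} recalls the test and states the theorems, and Section~\ref{sec:proofs} proves them. The appendices identify the limiting covariance with that of \citet{TDK} and state the quoted results. The only deep one is the exact separation theorem of \citet{BS99}, which the original proof also uses and which says nothing about fluctuations.

\subsection{Related literature}

The test and Theorems~\ref{thm:test} and~\ref{thm:clt} are due to \citet{TDK}, whose proof is the only earlier one we know of. Our contribution is the proof of Theorem~\ref{thm:clt}. Two routine steps follow their paper: passing from the CLT to the test, and estimating the group variances. The bias correction goes back to \citet{BD}.

Reducing an outlier to a quadratic form through a determinant is standard; see \citet{Paul}, \citet{BY08,BY12} and the exposition of \citet{JY}. In those works the vector is independent of the matrix, and the form is centered at a trace, as it is here. \citet{JB} remove independence by moment comparison, for delocalized eigenvectors or a Gaussian fourth moment. \citet{ZZPZ} remove it in general. Their Theorem~2.1 concerns the same quadratic form as our Lemma~\ref{lem:clt}, with a deterministic centering, and is the closest predecessor of that lemma.

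Proving a CLT through a differential equation for the characteristic function is the method of \citet{Tik}, used for random matrices by \citet{LP} among others. We adapt the leave-one-out form in which \citet{Shch} applies it to traces. Working with bounds that are polynomial in $1/|\Im z|$ is also a known device; see \citet{HT}, \citet{Shch} and \citet{ORS}. Our use of exact separation follows \citet{BaikS} and \citet{BY12}.

\section{Testing groupwise sphericity}\label{sec:main}

\subsection{Methodology}

Eigenvalues are listed in decreasing order. Let $\alpha_1,\ldots,\alpha_p$ be those of $\bD^{-1/2}\bSig\bD^{-1/2}$, so that $\cS(\bSig)=\max(a_1,a_p)$ with $a_1=\alpha_1-1$ and $a_p=1-\alpha_p$. Put $\widehat\bSig=n^{-1}\sum_j(\by_j-\bar\by)(\by_j-\bar\by)^\top$, and build $\widehat\bD$ from $\widehat\bSig$ as $\bD$ is built from $\bSig$. From the eigenvalues $\hat\lambda_i$ of $\widehat\bD^{-1/2}\widehat\bSig\widehat\bD^{-1/2}$ define
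\begin{equation}\label{e:est}
 \frac1{\hat\alpha_k}=\frac{1-p/n}{\hat\lambda_k}+\frac1n\sum_{i\le p,\ i\ne k}\frac1{\hat\lambda_k-\hat\lambda_i},
 \qquad \hat a_1=\hat\alpha_1-1,\quad \hat a_p=1-\hat\alpha_p .
\end{equation}
The proof will show that the estimators in use are well defined with probability tending to one.

The following procedure is Algorithm~1 of \citet{TDK}, with the two coordinates labeled $1$ and $p$. Its inputs are $\Delta>0$, a level $\alpha\in(0,1)$, a constant $\theta\in(0,1)$, a number $B$ of simulations, and a data-measurable symmetric positive semidefinite $2\times2$ matrix $\widehat\bC_n$. Let $\bJ=\diag(1,-1)$.
\begin{enumerate}
\item Take $\cK_n=\{1,p\}$ if $p/n\le1-\theta$, and $\cK_n=\{1\}$ otherwise.
\item Put $\hat a=\max_{k\in\cK_n}\hat a_k$, $\ \tilde T_n=\sqrt n(\hat a-\Delta)$ and $I=\{k\in\cK_n:\hat a-\hat a_k\le\log(n)/\sqrt n\}$.
\item Given the data, draw $B$ independent centered Gaussian vectors whose covariance is the $I\times I$ block of $\bJ\widehat\bC_n\bJ$. Order their maximal coordinates as $M_{(1)}\le\cdots\le M_{(B)}$.
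\item Reject $H_0$ if $\tilde T_n>M_{(\lceil B(1-\alpha)\rceil)}$.
\end{enumerate}

\subsection{Theoretical guarantees}

The assumptions are those of \citet{TDK}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A-\arabic*)]
\item\label{A1} $p/n\to c\in(0,\infty)$. We set $\cK=\{1,p\}$ if $c<1$ and $\cK=\{1\}$ if $c\ge1$.
\item\label{A2} $(\by_1-\mu,\ldots,\by_n-\mu)=\bSig^{1/2}\bQ$, where the entries of $\bQ$ are independent copies of a variable with mean $0$, variance $1$ and fourth moment $\gamma_4<\infty$.
\item\label{A3} $p^{-1}\sum_i\delta_{\alpha_i}$ tends weakly to a probability measure $H$. For $s\notin\supp H$ we set
\[
 \phi(s)=s+c\int\frac{st}{s-t}\,dH(t).
\]
\item\label{A4} For each $k\in\cK$, the eigenvalue $\alpha_k>0$ does not depend on $n$, is simple and uniformly separated from the other $\alpha_i$, lies outside $\supp H$, and satisfies $\phi'(\alpha_k)>0$. If $c\ge1$, then also $\cS(\bSig)=\alpha_1-1$.
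\item\label{A5} $L$ is fixed, and each ratio $\ell_i/p$ has a positive limit.
\end{enumerate}
\end{assumption}

The matrix $\bB=\bSig^{1/2}\bD^{-1}\bSig^{1/2}$ also has the eigenvalues $\alpha_i$. Let $\bu_k=(u_{ki})_{i\le p}$ be its unit eigenvector for $\alpha_k$. For $k,l\in\cK$ define
\begin{equation}\label{e:C}
 \kappa_{kl}=\lim_{n\to\infty}(\gamma_4-3)\sum_{i=1}^pu_{ki}^2u_{li}^2,\qquad
 C_{kl}=\delta_{kl}\frac{2\alpha_k^2}{\phi'(\alpha_k)}+\alpha_k\alpha_l\kappa_{kl},\qquad \bC=(C_{kl})_{k,l\in\cK}.
\end{equation}

\begin{theorem}[{\citealp[Theorem 2.1]{TDK}}]\label{thm:test}
Let Assumption~\ref{ass} hold, let the limits in \eqref{e:C} exist, and let $\bC$ be positive definite. Fix $\Delta>0$ and $\alpha,\theta\in(0,1)$, with $\theta<1-c$ if $c<1$. If $\widehat C_{n,kl}\conp C_{kl}$ for $k,l\in\cK$ and $B=B_n\to\infty$, then
\[
 \lim_{n\to\infty}\PR(H_0\text{ is rejected})=
 \begin{cases}0,&\cS(\bSig)<\Delta,\\ \alpha,&\cS(\bSig)=\Delta,\\ 1,&\cS(\bSig)>\Delta.\end{cases}
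\]
\end{theorem}

This follows quickly from the next result, where the real work lies.

\begin{theorem}[{\citealp[Theorem 2.2]{TDK}}]\label{thm:clt}
If Assumption~\ref{ass} holds and the limits in \eqref{e:C} exist, then
\[
 \sqrt n\,(\hat\alpha_k-\alpha_k)_{k\in\cK}\cond\mathcal N(\mathbf 0,\bC).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}
We have $\cS(\bSig)=\max_{k\in\cK}a_k$, and $\cK_n=\cK$ for large $n$. Let $I^\star\subset\cK$ be the set of maximizers. By Theorem~\ref{thm:clt}, $\sqrt n(\hat a_k-a_k)_{k\in\cK}$ converges to a nondegenerate centered Gaussian vector $Z$, with covariance $\bJ\bC\bJ$ if $c<1$ and $C_{11}$ if $c\ge1$. The $a_k$ are fixed, $\log n\to\infty$ and $\log(n)/\sqrt n\to0$. Hence $\PR(I=I^\star)\to1$ and
\begin{equation}\label{e:T}
 \tilde T_n-\sqrt n\{\cS(\bSig)-\Delta\}\cond\max_{k\in I^\star}Z_k .
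\end{equation}
The distribution function $F$ of this limit is continuous and strictly increasing.

Let $\hat F$ be the empirical distribution function of the simulated maxima. Given the data, $\hat F(t)$ has variance at most $1/B_n$. Its conditional mean tends to $F(t)$ in probability, because a Gaussian law depends continuously on its covariance. Thus $\hat F(t)\conp F(t)$ for every $t$, and the critical value tends in probability to $F^{-1}(1-\alpha)$. All three cases now follow from \eqref{e:T} and Slutsky's lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Let $\bX$ be $\bQ$ with an extra row of ones, indexed by $0$. Its columns are i.i.d.\ with second moment matrix $\bI_{p+1}$. We pad $p$-dimensional vectors and matrices with zeros in coordinate $0$, and write $\be_0$ for the new basis vector. Fix $k\in\cK$ and put
\[
 \bu=\bu_k,\quad \rho=\phi(\alpha_k),\quad \bA=\bB-\alpha_k\bu\bu^\top,\quad
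 \bW=\frac1n\bX^\top\bA\bX,\quad \bG=\bG(z)=(z-\bW)^{-1}.
\]
Then $\bA$ is positive semidefinite and $\bA\bu=\bA\be_0=0$. By Proposition~\ref{prop:rmt}(a), the spectral distribution of $\bW$ has a limit $\nu$ that does not depend on $k$. Write $m_n(z)=n^{-1}\tr\bG$ and $m(z)=\int(z-t)^{-1}d\nu(t)$. Our main object is
\[
 R(\ba,\bb;z)=n^{-1/2}\bigl(\ba^\top\bX\bG\bX^\top\bb-\ba^\top\bb\,\tr\bG\bigr),\qquad R(z)=R(\bu,\bu;z).
\]
We write $\rho_k$ and $R_k$ when the index matters. The following three lemmas are proved after the theorem.

\begin{lemma}\label{lem:gap}
For all small $r>0$, the interval $[\rho-2r,\rho+2r]$ lies in $(0,\infty)\setminus\supp\nu$. With probability tending to one, $\bW$ has no eigenvalue in this interval and exactly $k-1$ eigenvalues to its right. Moreover, $m(\rho)=1/\alpha_k$ and $-m'(\rho)=\tau_k:=1/\{\alpha_k^2\phi'(\alpha_k)\}$.
\end{lemma}

\begin{lemma}\label{lem:tight}
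For such $r$ and for $\ba,\bb\in\{\bu,\be_0\}$, we have $\sup_{|z-\rho|\le r}|R(\ba,\bb;z)|=\OP(1)$. Consequently, by Cauchy's estimate, $R$ has Lipschitz constant $\OP(1)$ on the disc $|z-\rho|\le r/2$.
\end{lemma}

\begin{lemma}\label{lem:clt}
The vector $(R_k(\rho_k))_{k\in\cK}$ converges in distribution to a centered Gaussian vector with covariances $2\delta_{kl}\tau_k+\kappa_{kl}/(\alpha_k\alpha_l)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We work on events whose probability tends to one.

\emph{Step 1: the characteristic polynomial.} Put $\bxi=n^{-1/2}\bX^\top\bu$, $\bze=n^{-1/2}\bX^\top\be_0$ and $\bPhi=\bI_n-\bze\bze^\top$. The matrix $\bD^{-1/2}\widehat\bSig\bD^{-1/2}$ has the same nonzero eigenvalues as
\[
 \bK=n^{-1}\bPhi\bQ^\top\bB\bQ\bPhi=\bPhi\bM\bPhi,\qquad \bM=\bW+\alpha_k\bxi\bxi^\top .
\]
Cramer's rule, in an orthonormal basis containing $\bze$, gives $\det(z-\bK)=z\det(z-\bM)\,\bze^\top(z-\bM)^{-1}\bze$. By the rank-one update formulas for the determinant and the inverse,
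\begin{equation}\label{e:det}
 \det(z-\bK)=z\det(z-\bW)\,h(z),\qquad
 h=(1-\alpha_k\bxi^\top\bG\bxi)\,\bze^\top\bG\bze+\alpha_k(\bxi^\top\bG\bze)^2 .
\end{equation}
Uniformly on the disc $|z-\rho|\le r$, Lemmas~\ref{lem:gap} and~\ref{lem:tight} give $m_n\conp m$ and
\[
 \bxi^\top\bG\bxi=m_n+n^{-1/2}R,\qquad \bze^\top\bG\bze=m_n+\OP(n^{-1/2}),\qquad \bxi^\top\bG\bze=\OP(n^{-1/2}).
\]
So $h$ converges uniformly in probability to $(1-\alpha_km)m$, which vanishes at $\rho$ with derivative $\tau_k>0$. Take $r$ so small that the limit has no other zero in the disc. By Rouch\'e's theorem, $h$ has exactly one zero $\lambda$ in the disc, counted with multiplicity. Also $\lambda\conp\rho$ and $h(\rho+r)>0$. By \eqref{e:det}, $\lambda$ is a simple eigenvalue of $\bK$ and the only one in the disc.

To find its rank, count the eigenvalues above $\rho+r$. By interlacing, the counts for $\bK$ and $\bW$ each equal the count for $\bM$ or one less. They have the same parity, by \eqref{e:det} and $h(\rho+r)>0$. So both equal $k-1$, and $\lambda=\lambda_k(\bK)$.

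\emph{Step 2: the estimation error.} Let $\check\alpha_k$ be the estimator \eqref{e:est} computed with $\bD$ in place of $\widehat\bD$. The first term of \eqref{e:est} accounts for the difference $n-p$ in the number of zero eigenvalues. Dividing \eqref{e:det} by $z-\lambda$ and taking the logarithmic derivative at $\lambda$, we therefore obtain
\[
 \frac1{\check\alpha_k}=\frac1n\sum_{i\le n,\ i\ne k}\frac1{\lambda-\lambda_i(\bK)}
 =m_n(\lambda)+\frac1n\Bigl(\frac1\lambda+\frac{h''(\lambda)}{2h'(\lambda)}\Bigr)=m_n(\lambda)+\OP(n^{-1}).
\]
Here $h'(\lambda)\conp\tau_k$ and $h''(\lambda)=\OP(1)$ by Cauchy's formula. On the other hand, $h(\lambda)=0$ means that, at $z=\lambda$,
\[
 \frac1{\alpha_k}=\bxi^\top\bG\bxi-\frac{(\bxi^\top\bG\bze)^2}{\bze^\top\bG\bze}=m_n(\lambda)+n^{-1/2}R(\lambda)+\OP(n^{-1}).
\]
The term $m_n(\lambda)$ cancels on subtraction, and $R(\lambda)-R(\rho)\conp0$ by Lemma~\ref{lem:tight}. Hence
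\begin{equation}\label{e:lin}
 \sqrt n(\check\alpha_k-\alpha_k)=\alpha_k^2R_k(\rho_k)+o_\PR(1).
\end{equation}

\emph{Step 3: the group variances.} Let $\boldsymbol\Pi_i$ be the coordinate projection onto group $i$. The matrix $\bB_i=\sigma_i^{-2}\bSig^{1/2}\boldsymbol\Pi_i\bSig^{1/2}$ satisfies $0\preceq\bB_i\preceq\bB$ and $\tr\bB_i=\ell_i$. The ratio $\hat\sigma_i^2/\sigma_i^2$ is the quadratic form in the entries of $\bQ$ with matrix $(n\ell_i)^{-1}\bPhi\otimes\bB_i$. It has mean $1-1/n$ and, by \eqref{e:quad}, variance $O(1/(n\ell_i))=O(n^{-2})$. So $\|\widehat\bD^{-1}\bD-\bI_p\|=\OP(n^{-1})$.

Since $\|\bK\|=\OP(1)$ by Step~1 with $k=1$, Weyl's inequality shows that passing from $\bD$ to $\widehat\bD$ moves all eigenvalues by $\OP(n^{-1})$, uniformly. The denominators in \eqref{e:est} stay away from zero by Step~1. Thus $\hat\alpha_k-\check\alpha_k=\OP(n^{-1})$, and the theorem follows from \eqref{e:lin} and Lemma~\ref{lem:clt}.
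\end{proof}

It remains to prove the lemmas.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
First, $\rho=\alpha_k\phi'(\alpha_k)+c\alpha_k^2\int t(\alpha_k-t)^{-2}dH(t)>0$. By \ref{A4}, there is a compact interval $N\subset(0,\infty)$ centered at $\alpha_k$ on which $\phi'>0$ and which stays at a fixed distance from $\supp H$ and from the spectrum of $\bA$. Let $\phi_n$ be $\phi$ with $c$ replaced by $p/n$ and $H$ by the spectral distribution of the $p\times p$ matrix $\bA$. Then $\phi_n\to\phi$ and $\phi_n'\to\phi'$ uniformly on $N$.

For small $r$ and large $n$, it follows that $\phi_n'>0$ on $N$ and that $\phi(N)$ and $\phi_n(N)$ both contain $[\rho-3r,\rho+3r]$. By part~(b) of Proposition~\ref{prop:rmt}, part~(c) applies to $[\rho-2r,\rho+2r]$, and $m(\phi(s))=1/s$ on $N$. This identity gives $m(\rho)$ and $m'(\rho)$. Finally, $\bA$ has exactly $k-1$ eigenvalues above $1/m(\rho)=\alpha_k$.
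\end{proof}

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_s$ is the $L^s(\PR)$ norm. For $z\notin\R$, the symbol $\lesssim$ hides a factor $C(|z|+|\Im z|^{-1})^C$, where $C$ does not depend on $n$, $z$ or the unit vectors involved.

\begin{proof}[Proof of Lemma \ref{lem:tight}]
We first show that for $z\notin\R$ and deterministic unit vectors $\ba,\bb\in\R^{p+1}$,
\begin{equation}\label{e:L2}
 \|R(\ba,\bb;z)\|_2\lesssim1\qquad\text{whenever }\bA\ba=0 .
\end{equation}

\emph{Step 1: removing one observation.} Write $\bX=(\bx,\bX_\circ)$. A subscript $\circ$ marks quantities built from $\bX_\circ$, with the normalizing powers of $n$ unchanged, and $\E_\bx$ integrates over $\bx$ only. Put
\[
 g=G_{11},\qquad \bP=\bI_{p+1}+n^{-1}\bA\bX_\circ\bG_\circ\bX_\circ^\top .
\]
Block inversion gives $\bG=\diag(0,\bG_\circ)+g\bv\bv^\top$ with $\bv^\top=(1,\,n^{-1}\bx^\top\bA\bX_\circ\bG_\circ)$, and also the first formula below. The other two follow because $\bv^\top\bX^\top=\bx^\top\bP$ and $g\bv$ is the first column of $\bG$:
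\begin{gather}
 1/g=z-n^{-1}\bx^\top\bP\bA\bx,\qquad (\bG\bX^\top\bb)_1=g\,\bx^\top\bP\bb,\label{e:schur}\\
 \sqrt n\,(R-R_\circ)(\ba,\bb;z)=g\,(\bx^\top\bP\ba)(\bx^\top\bP\bb)-\ba^\top\bb\,(\bG^2)_{11}/g .\label{e:incr}
\end{gather}
Both $|g|^2$ and $|(\bG^2)_{11}|$ are at most $(\bG\bG^*)_{11}=-\Im g/\Im z$. In particular $\Im(1/g)/\Im z\ge1$. So $g$, $(\bG^2)_{11}/g$ and the constant $g_*:=1/\E(1/g)$ are all bounded by $1/|\Im z|$.

With $\bY=n^{-1/2}\bA^{1/2}\bX_\circ$ we have $\bG_\circ=(z-\bY^\top\bY)^{-1}$, and so $\|\bY\bG_\circ\|\le\sup_{t\ge0}\sqrt t/|z-t|\lesssim1$. Thus $|\bP\bb|\lesssim1+n^{-1/2}|\bX_\circ^\top\bb|$. Since $\|\bx^\top\bb\|_4\le C|\bb|$ by \eqref{e:quad}, and $\bP$ is independent of $\bx$, we get
\begin{equation}\label{e:mom}
 \E|\bP\bb|^4\lesssim1,\qquad \|\bx^\top\bP\bb\|_4\lesssim1,\qquad \|(R-R_\circ)(\ba,\bb;z)\|_2\lesssim n^{-1/2}.
\end{equation}
The Efron--Stein inequality \eqref{e:ES} now gives $\Var R(\ba,\bb;z)\lesssim1$.

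\emph{Step 2: the mean.} The matrix $\bP\bA=z\bA^{1/2}(z-\bY\bY^\top)^{-1}\bA^{1/2}$ is symmetric, vanishes in row $0$, and has norm $\lesssim1$. Deleting a column of $\bY$ changes it by a matrix of rank at most one, and hence changes its trace by $\lesssim1$. So $\Var(\tr\bP\bA)\lesssim n$ by \eqref{e:ES}, while $\E_\bx|\bx^\top\bP\bA\bx-\tr\bP\bA|^2\lesssim n$ by \eqref{e:quad}. Therefore $\varepsilon:=\E(1/g)-1/g$ satisfies
\begin{equation}\label{e:g}
 \|\varepsilon\|_2\lesssim n^{-1/2},\qquad g-g_*=gg_*\varepsilon .
\end{equation}
Now we use $\bA\ba=0$. It gives $\ba^\top\bP=\ba^\top$, and therefore
\begin{equation}\label{e:key}
 \eta:=(\bx^\top\ba)(\bx^\top\bP\bb)-\ba^\top\bb\qquad\text{satisfies}\qquad\E_\bx\eta=0 .
\end{equation}
The quantity $\sqrt nR(\ba,\bb;z)$ is the sum over $j$ of $(\bX^\top\ba)_j(\bG\bX^\top\bb)_j-\ba^\top\bb\,G_{jj}$, and the term $j=1$ is $g\eta$. So for every bounded symmetric function $\psi$ of the columns of $\bX$, and every bounded function $\psi_\circ$ of $\bX_\circ$,
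\begin{equation}\label{e:exch}
 \E[R(\ba,\bb;z)\psi]=\sqrt n\,\E[\eta g\psi]=\E\bigl[\eta\,\sqrt n(g\psi-g_*\psi_\circ)\bigr].
\end{equation}
Taking $\psi=\psi_\circ=1$ and using \eqref{e:mom} and \eqref{e:g}, we find $|\E R(\ba,\bb;z)|\lesssim1$. This proves \eqref{e:L2}.

\emph{Step 3: the real axis.} On the event of Lemma~\ref{lem:gap}, $R(\ba,\bb;\cdot)$ is holomorphic near the disc $|z-\rho|\le2r$, so $\log^+|R(\ba,\bb;\cdot)|$ is subharmonic there. The Poisson kernel of this disc is at most $3$ at points with $|z-\rho|\le r$. Hence
\[
 \sup_{|z-\rho|\le r}\log^+|R(\ba,\bb;z)|\le\frac3{2\pi}\int_0^{2\pi}\log^+|R(\ba,\bb;\rho+2re^{\ii\vartheta})|\,d\vartheta .
\]
By \eqref{e:L2} and Jensen's inequality, the integrand has expectation at most $C(1-\log|\sin\vartheta|)$, which is integrable. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
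We keep the notation above, with $\ba=\bb=\bu$ and $\bw=\bP\bu$. The plan is to apply \eqref{e:exch} with a complex exponential as $\psi$.

\emph{Step 1: three consequences of the preceding bounds.} Fix non-real $z$ and $\tilde z$. First, $\E g=\E m_n(z)\to m(z)$. By \eqref{e:g} and \eqref{e:L2}, each of $g_*$, $g$ and $\bxi^\top\bG\bxi$ tends to $m(z)\neq0$ in $L^1$. Hence, in $L^1$,
\begin{equation}\label{e:two}
 (\bG(z)\bG(\tilde z))_{11}\quad\text{and}\quad\bxi^\top\bG(z)\bG(\tilde z)\bxi\quad\text{tend to}\quad
 m(z,\tilde z):=\int\frac{d\nu(t)}{(z-t)(\tilde z-t)} .
\end{equation}
For $\tilde z\ne z$ this follows from the resolvent identity. It extends to $\tilde z=z$ because $\bG$ is locally Lipschitz off the real axis, uniformly in $n$, and $\E|\bxi|^2=1$.

Second, $\bb^\top(\bw-\bu)=n^{-1/2}R_\circ(\bu,\bA\bb;z)$ for every $\bb$. By \eqref{e:L2} and \eqref{e:mom},
\begin{equation}\label{e:deloc}
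 \sup_{\bb\in\R^{p+1},\ |\bb|=1}\|\bb^\top(\bw-\bu)\|_2=O(n^{-1/2}).
\end{equation}

Third, split each entry of $\bQ$ into a bounded centered part and a centered part of arbitrarily small $L^4$ norm. The first parts contribute a uniformly sub-Gaussian variable to $\bx^\top\bu$, and the second parts a variable of small $L^4$ norm. So $(\bx^\top\bu)^4$ is uniformly integrable in $n$. By \eqref{e:mom} and Cauchy--Schwarz, so is $|\eta|^2$. It follows that
\begin{equation}\label{e:ui}
 \E[\eta\,\omega_n]\to0\qquad\text{whenever }\|\omega_n\|_2=O(1)\text{ and }\omega_n\conp0 .
\end{equation}

\emph{Step 2: expansion.} Fix $y>0$ and real numbers $t$ and $(\beta_l)_{l\in\cK}$. Sums over $(l,\tilde z)$ run over $l\in\cK$ and $\tilde z=\rho_l\pm\ii y$, and a tilde marks the objects belonging to $(l,\tilde z)$. Put
\[
 V=\sum_{(l,\tilde z)}\beta_lR_l(\tilde z)=2\sum_l\beta_l\Re R_l(\rho_l+\ii y),\qquad \psi=e^{\ii tV},\qquad\psi_\circ=e^{\ii tV_\circ}.
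\]
Let $(k,z)$ be one of these pairs. Write $g\psi-g_*\psi_\circ=gg_*\varepsilon\psi_\circ+g(\psi-\psi_\circ)$, and recall that $\sqrt n\varepsilon$ and $\sqrt n(V-V_\circ)$ are bounded in $L^2$. A first-order expansion of the exponential, together with \eqref{e:incr} and Step~1, gives
\[
 \sqrt n(g\psi-g_*\psi_\circ)=\psi_\circ\Bigl\{m(z)^2\sqrt n\,\varepsilon+\ii t\,m(z)\sum_{(l,\tilde z)}\beta_l\Bigl[m(\tilde z)(\bx^\top\tilde\bw)^2-\frac{m(\tilde z,\tilde z)}{m(\tilde z)}\Bigr]\Bigr\}+\omega_n,
\]
with $\omega_n\conp0$. All other terms in this identity are bounded in $L^2$, so $\omega_n$ is too. Insert the identity into \eqref{e:exch}. The remainder contributes $o(1)$ by \eqref{e:ui}, and the constant in the square brackets contributes nothing by \eqref{e:key}. Coordinate $0$ enters none of the remaining quadratic forms, so \eqref{e:quad} applies. It gives $|\E_\bx[\eta\varepsilon]|\le C\|\bP\bA\|\,|\bw|/n$, so the term with $\varepsilon$ contributes $O(n^{-1/2})$. We are left with
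\begin{equation}\label{e:stein}
 \E[R_k(z)\psi]=\ii t\sum_{(l,\tilde z)}\beta_l\,m(z)m(\tilde z)\,\E\bigl[\psi_\circ\,\eta\,(\bx^\top\tilde\bw)^2\bigr]+o(1).
\end{equation}

\emph{Step 3: the covariance.} By \eqref{e:quad} again,
\[
 \E_\bx\bigl[\eta(\bx^\top\tilde\bw)^2\bigr]=2(\bu^\top\tilde\bw)(\bw^\top\tilde\bw)+(\gamma_4-3)\sum_iu_iw_i\tilde w_i^2
 =2\delta_{kl}\,\bw^\top\tilde\bw+\kappa_{kl}+o_{L^1}(1).
\]
The last step uses \eqref{e:mom} and \eqref{e:deloc}. Indeed, $\bu^\top\tilde\bw\to\bu^\top\tilde\bu=\delta_{kl}$ in $L^2$, and
\[
 \Bigl|\sum_iu_i(w_i\tilde w_i^2-u_i\tilde u_i^2)\Bigr|
 \le|\tilde\bw|^2\Bigl(\sum_iu_i^2|w_i-u_i|^2\Bigr)^{1/2}+|\tilde\bw+\tilde\bu|\Bigl(\sum_iu_i^2|\tilde w_i-\tilde u_i|^2\Bigr)^{1/2}
\]
has expectation $O(n^{-1/2})$. For $l=k$ we evaluate the term $\bw^\top\tilde\bw=\E_\bx[(\bx^\top\bw)(\bx^\top\tilde\bw)]$ by putting the observation back. Since $g\tilde g\psi-m(z)m(\tilde z)\psi_\circ\to0$ in $L^2$, we obtain from \eqref{e:schur}, symmetry in the columns and \eqref{e:two} that
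\begin{align*}
 m(z)m(\tilde z)\,\E[\psi_\circ\bw^\top\tilde\bw]
 &=\E\bigl[\psi\,(\bG\bX^\top\bu)_1(\tilde\bG\bX^\top\bu)_1\bigr]+o(1)\\
 &=\E[\psi\,\bxi^\top\bG\tilde\bG\bxi]+o(1)=m(z,\tilde z)\,\E\psi+o(1).
\end{align*}
Thus \eqref{e:stein} becomes
\[
 \E[R_k(z)\psi]=\ii t\,\E\psi\sum_{(l,\tilde z)}\beta_l\bigl\{2\delta_{kl}\,m(z,\tilde z)+\kappa_{kl}\,m(z)m(\tilde z)\bigr\}+o(1).
\]

\emph{Step 4: conclusion.} Multiply by $\ii\beta_k$ and sum over $(k,z)$. For $\chi_n(t)=\E e^{\ii tV}$ this gives $\chi_n'(t)=-vt\chi_n(t)+o(1)$ for every $t$, where $v=4\sum_{k,l}\beta_k\beta_l\Gamma_{kl}(y)$ and
\[
 \Gamma_{kl}(y)=2\delta_{kl}\int f_k^2\,d\nu+\kappa_{kl}\int f_k\,d\nu\int f_l\,d\nu,\qquad f_k(s)=\Re\frac1{\rho_k+\ii y-s}.
\]
Since $|\chi_n'|\le\|V\|_2=O(1)$, we may integrate the derivative of $e^{vt^2/2}\chi_n(t)$ and use dominated convergence to get $\chi_n(t)\to e^{-vt^2/2}$. So $(\Re R_k(\rho_k+\ii y))_{k\in\cK}\cond\mathcal N(\mathbf 0,\Gamma(y))$.

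By Lemma~\ref{lem:tight}, this vector differs from $(R_k(\rho_k))_{k\in\cK}$ by at most $y\,\OP(1)$, uniformly in $y\le r/2$. By Lemma~\ref{lem:gap}, $\Gamma_{kl}(y)\to2\delta_{kl}\tau_k+\kappa_{kl}/(\alpha_k\alpha_l)$ as $y\downarrow0$. Letting first $n\to\infty$ and then $y\downarrow0$ proves the lemma.
\end{proof}

\section*{Appendix: Technical Details}
\appendix

\section{The covariance matrix in Theorem \ref{thm:clt}}

\citet[Appendix A]{TDK} write the limiting covariances as $(\alpha_k^2\tau_k)\,\Omega_{kl}\,(\alpha_l^2\tau_l)$, where $\tau_k=\int(\rho_k-t)^{-2}d\nu(t)$ and
\[
 \Omega_{kl}=2\delta_{kl}\,\alpha_k^2\phi'(\alpha_k)+\alpha_k\alpha_l\,\phi'(\alpha_k)\phi'(\alpha_l)\,\kappa_{kl}.
\]
By Lemma~\ref{lem:gap}, $\alpha_k^2\tau_k=1/\phi'(\alpha_k)$, so their matrix is \eqref{e:C}. The limits whose existence they assume are exactly the $\kappa_{kl}$.

\section{Background results}

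We use two elementary facts. Let $\bq$ have i.i.d.\ entries as in \ref{A2}, and let $\bM$ and $\bN=\bN^\top$ be deterministic complex matrices. Expanding the product gives
\begin{equation}\label{e:quad}
 \E\bigl[(\bq^\top\bM\bq-\tr\bM)\,\bq^\top\bN\bq\bigr]=2\tr(\bM\bN)+(\gamma_4-3)\sum_iM_{ii}N_{ii}.
\end{equation}
Next, let $F$ and $F_1,\ldots,F_n$ be square-integrable complex functions of $n$ independent random vectors, where $F_j$ does not depend on the $j$th vector. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} states that
\begin{equation}\label{e:ES}
 \Var F:=\E|F-\E F|^2\le\sum_j\E|F-F_j|^2 .
\end{equation}

The following proposition contains everything we take from random matrix theory.

\begin{proposition}\label{prop:rmt}
Assume \ref{A1} and let $\bQ$ be as in \ref{A2}. Let $\bA_n$ be deterministic positive semidefinite $p\times p$ matrices of bounded norm whose spectral distributions $H_n$ tend weakly to $H$. Put $\bW_n=n^{-1}\bQ^\top\bA_n\bQ$.
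\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{\citep{Sil}} The spectral distribution of $\bW_n$ converges weakly, in probability, to the Marchenko--Pastur law $\nu_{c,H}$ with parameters $(c,H)$. Its transform $m(z)=\int(z-t)^{-1}d\nu_{c,H}(t)$ satisfies $\phi(1/m(z))=z$ for $z\notin\R$.
\item \textup{\citep{SC}} For any parameters $(c,H)$, if $s>0$, $s\notin\supp H$ and $\phi'(s)>0$, then $\phi(s)\notin\supp\nu_{c,H}$ and $m(\phi(s))=1/s$.
\item \textup{\citep[Theorem 1.2]{BS99}} Let $[a,b]\subset(0,\infty)$ lie in an open interval that avoids $\supp\nu_{c,H}$ and, for all large $n$, $\supp\nu_{p/n,H_n}$. Suppose that $m(b)>0$. Then for large $n$ the matrix $\bA_n$ has no eigenvalue in $[1/m(a),1/m(b)]$. If it has $i_n\ge0$ eigenvalues to the right of this interval, then with probability tending to one $\bW_n$ has no eigenvalue in $[a,b]$ and exactly $i_n$ eigenvalues above $b$.
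\end{enumerate}
\end{proposition}

The condition $m(b)>0$ excludes the exceptional case of \citet{BS99}, in which $[a,b]$ lies to the left of the whole support of $\nu_{c,H}$. Our $m$ is the negative of the companion Stieltjes transform used in these references.

\end{document}
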